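# Cutoff-UCB, a Distribution-free and Minimax Optimal Algorithm for Learning to Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the preemptive scheduling of $n$ jobs of $K$ types, where a job's size is revealed only when it finishes and the cost is the total completion time. Regret bounds for this problem were known for exponential sizes, and general distributions were left open. We propose Cutoff-UCB, a polynomial-time policy that needs neither a model of the sizes nor training data. On one machine, its regret is $O((\sqrt{Kn}+K\log^4 n)W)$ on every instance, where $W$ is the total size. The benchmark is the best policy that is told the exact multiset of sizes of each type. Hence the bound also holds against the Gittins policy, for all size distributions with finite means. The analysis covers parallel machines and each ordered completion time separately. Finally, we prove a lower bound that matches the leading term up to an absolute constant.

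## 1 Introduction

In the learning-to-schedule problem, a scheduler has to process $n$ jobs on $m$ identical machines. Each job has a visible type and a hidden size. The scheduler may interrupt and resume jobs freely, and it learns the size of a job only by finishing it. Its cost is the sum of the completion times.

For example, a cluster may receive a batch of tasks generated by $K$ new programs. Tasks from one program may either fail at once or run for hours, while tasks from another all take about the same time. The first kind should be tried briefly and set aside, and the second should be run without interruption. The scheduler has to discover this from the batch itself, and every experiment delays all waiting tasks.

If the sizes are independent with known distributions, the Gittins policy is optimal on one machine [5, 17]. If nothing is known, Round Robin is within a factor 2 of the schedule that sees all sizes [13]. However, Round Robin does not learn, and it loses nearly this factor even when all sizes are equal.

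Merlis et al. [11] studied how much of this loss can be removed by learning. For exponential sizes on one machine, they obtained an excess cost of $\tilde O(n^{3/2})$ over the optimal cost of order $n^2$. They left open whether the exponential assumption can be removed. There are three difficulties.

1. An exponential type is described by one number. In general, the best action depends on the whole distribution and on the service that each job has received.
2. Interrupted jobs give censored observations, while running even one trial job to completion can be arbitrarily expensive.
3. The sizes may be spread over many unknown scales.

We answer this question affirmatively, and we also remove the assumption that sizes are random. Our contributions are the following.

- We propose Cutoff-UCB and bound its regret by $O((\sqrt{Kn}/m+K\log^4n)W)$ for arbitrary sizes. The full bound adapts to the tails of the instance, and its leading term has no logarithmic factor.
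- We compete with policies that know the multiset of sizes of each type. The key step is to show that sampling without replacement gives such policies only a small advantage, however they interleave the jobs.
- We obtain the same bound against the optimal policy for known distributions. For fixed $K$, $m$ and distributions with finite means, our cost is within a factor $1+O(n^{-1/2})$ of optimal.
- We prove that the leading term is minimax optimal, already for sizes in $\{1,3\}$.

### 1.1 Related Works

The closest work is [11]. A Bayesian version with exponential sizes appears in [9], and [8] learns the $c\mu$ rule in queues with memoryless service. With known distributions, Weiss [19] showed that the Gittins policy is nearly optimal on parallel machines.

Another line of work supplies information in advance. It may be a prediction of each size [14], an inaccurate distribution [12], or a set of uncensored samples for an M/G/1 queue [4, 15]. In our problem, all information must be acquired during the schedule, and its cost counts toward the regret.

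Our benchmark follows order-oblivious instance optimality [1] and the permutation-invariant oracle of compound decision theory [6]. We also use three known algorithmic ideas. The first is to describe Gittins priorities through a penalty for giving up [16, 20]. The second is to play the largest surviving action when feedback is one-sided [3, 21]. The third is the confidence level $\log(n/s)$ of MOSS [2].

## 2 Model Setting

There are $n\ge2$ jobs, all present at time $0$, and $n_k\ge1$ of them have type $k\in\{1,\dots,K\}$. Sizes are arbitrary positive numbers. At each time, a policy serves every unfinished job at a rate in $[0,1]$, and the rates sum to at most $m$. A job finishes when its attained service reaches its size.

A policy may use the types, a random seed, and the identities and times of past completions. It must finish every job. We write $C_{(1)}\le\dots\le C_{(n)}$ for the ordered completion times and $Q(t)$ for the number of unfinished jobs at time $t$.

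An *instance* $p$ is a list of $K$ multisets of sizes. Assign each multiset to the jobs of its type uniformly at random, independently across types, and let $\mathrm{cost}(\pi,p)=\mathbb E\sum_j C^\pi_{(j)}$. We define

$$\mathrm{OPT}(p)=\inf_\pi \mathrm{cost}(\pi,p),\qquad \mathrm{Reg}(\pi,p)=\mathrm{cost}(\pi,p)-\mathrm{OPT}(p).$$

The infimum includes policies designed for $p$. Thus the benchmark knows all the sizes of each type, and lacks only the matching between sizes and jobs.

The random assignment does not restrict our input. Our policy shuffles each type itself, so its expected cost is the same for every assignment.

Let $N_k(y)$ be the number of type-$k$ jobs of size greater than $y$, and let $N=\sum_kN_k$. Our bounds use

$$W=\int_0^\infty N(y)\,dy,\qquad B=\int_0^\infty N(y)\sum_{k=1}^K\sqrt{N_k(y)}\,dy .$$

Here $W$ is the total size, and $B\le\sqrt{Kn}\,W$. Throughout, $L=12\ln n$. The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants, unless some parameters are declared fixed.

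## 3 Cutoff-UCB Policy

Suppose we serve a job of size $X$ up to a *cutoff* $x$ and pay a penalty $r$ if it is still unfinished. The loss is

$$\ell_r(X,x)=\min(X,x)+r\,\mathbf 1\{X>x\}.$$

Fix a type $k$ and put $S=N_k/n_k$. The average loss of this type and its minimum are

$$c_r(x)=\int_0^xS(y)\,dy+rS(x),\qquad v_k(r)=\min_{x\ge0}c_r(x).$$

We write $V(r)=\sum_kn_kv_k(r)$.

Cutoff-UCB slowly raises a *level* $r$ and tries to keep every job at a cutoff that nearly minimizes $c_r$. Within a type, earlier jobs run ahead of later ones and supply their data.

Let $X_1,\dots,X_{n_k}$ be the sizes after shuffling. Let $\hat S_s(y)=\frac1s\sum_{i\le s}\mathbf 1\{X_i>y\}$, and let $\hat c_{s,r}$ be $c_r$ with $\hat S_s$ in place of $S$. Define

$$\lambda_s=\ln\frac{en_k}{s},\qquad \beta_s(a)=200\left(\sqrt{\frac{\hat S_s(a)\lambda_s}{s}}+\frac{L^2}{s}\right).$$

A cutoff $x$ is *$(s,r)$-plausible* if $\hat c_{s,r}(x)\le\hat c_{s,r}(a)+r\beta_s(a)$ for all $a\in[0,x]$. Equivalently,

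$$\int_a^x\hat S_s(y)\,dy\le r\big(\hat S_s(a)-\hat S_s(x)+\beta_s(a)\big)\quad\text{for all }a\in[0,x].\tag{1}$$

In words, an optimistic estimate of the work per completion is at most $r$ on every interval ending at $x$.

Batch $0$ of a type is its first job. For $b\ge1$ and $s=2^{b-1}<n_k$, batch $b$ consists of jobs $s+1,\dots,\min(2s,n_k)$.

> **Algorithm 1: Cutoff-UCB Policy**
>
> **Input:** a tolerance $\eta>0$.
>
> 1. Shuffle the jobs of each type. Set $r=r_0=\eta/(n^2L)$.
> 2. For each type, go through its batches $b=0,1,\dots$ in order.
>    - If $b=0$, set $x_0(r)=Lr$. Otherwise, let $x_b(r)$ be the largest $(2^{b-1},r)$-plausible point in $[0,x_{b-1}(r)]$.
>    - Make one *pass* over the batch. Whenever a machine is free, it takes the next unfinished job of the batch and serves it until it finishes or its attained service reaches $x_b(r)$. Wait for the pass to end.
> 3. If some job is unfinished, replace $r$ by $(1+1/n)r$ and return to step 2.

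The policy is well defined. When $x_b(r)$ is computed, the earlier passes have revealed $\hat S_s$ on $[0,x_{b-1}(r)]$. The point $0$ is plausible, and (1) is preserved under increasing limits of $x$, so a largest plausible point exists. Condition (1) weakens as $r$ grows. By induction on $b$, each $x_b(r)$ is therefore nondecreasing in $r$.

The point $r/n$ is always plausible, so

$$r/n\le x_b(r)\le Lr.\tag{2}$$

Hence there are $O(n\log(n+np_{\max}/\eta))$ levels, where $p_{\max}$ is the largest size. In (1), it suffices to check $a=0$ and the observed sizes. One sorted sweep thus finds $x_b(r)$, and a level takes $O(n\log n)$ arithmetic operations.

## 4 Theoretical Analysis

We state the guarantees here and defer the main proofs to Appendices A and B.

### 4.1 Cutoff-UCB with Arbitrary Sizes

Let $z_j$ be the $\lceil(n-j+1)/2\rceil$-th largest size, and let

$$\phi(y)=\sum_k\sqrt{N_k(y)}+mKL^4 .$$

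**Theorem 1.** *On every instance $p$, for every policy $\pi$ and every $j$, the completion times of Cutoff-UCB satisfy*

$$\mathbb E\,C_{(j)}\le \mathbb E\,C^\pi_{(j)}+O\!\left(\frac1m\int_0^{z_j}\phi(y)\,dy\right)+\frac\eta n .$$

*Consequently,*

$$\mathrm{Reg}(\text{Cutoff-UCB},p)\le O\!\left(\frac Bm+KW\log^4n\right)+\eta .$$

The $j$-th completion requires at least the work of the $j$ smallest jobs, so $\mathrm{OPT}\ge\frac1{2m}\int N^2$. By Cauchy–Schwarz, $B\le\sqrt K\int N^{3/2}\le\sqrt{KW\int N^2}$. Apart from $\eta$, the ratio of our cost to OPT is therefore

$$1+O\!\left(\sqrt{\frac{KW}{m\,\mathrm{OPT}}}+\frac{KW\log^4n}{\mathrm{OPT}}\right).$$

The first part of the theorem also covers every nonnegative combination of the ordered completion times, such as the median.

Two lemmas carry the proof. They compare both our policy and the benchmark with the same deterministic function $V$.

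**Lemma 1.** *There are an event $\mathcal E$ of probability at least $1-n^{-2}$ and a random nonincreasing function $F\ge0$ with $\mathbb EF(y)\lesssim\phi(y)$, such that the following hold on $\mathcal E$.*

*(a) At the end of level $r$, at most $2N(r/16)$ jobs are unfinished.*

*(b) At every time $t$ during a level $r>r_0$,*
$$mt+rQ(t)\le V(r)+O(rF(r/16)).$$

**Remark 1.** Early batches sometimes discard the best cutoff, and later batches inherit the mistake. We allow this and bound its expected cost, which keeps logarithms out of the leading term. Also, the error at level $r$ is governed by the number of jobs larger than $r/16$. For this reason no bound on the range of the sizes is needed.

**Lemma 2.** *For every policy $\pi$, every $j$ and every $r>0$,*
$$m\,\mathbb E\,C^\pi_{(j)}+r(n-j)\ge V(r)-O(r\phi(r/16)).$$

**Remark 2.** A policy that knows $p$ learns about all jobs of a type whenever it serves one of them, so the theory for independent jobs does not apply. We replay its observations on a virtual sequence of jobs in which no job overtakes an earlier unfinished one. Given its predecessors, each virtual job is then stopped at a cutoff that is effectively independent of its size.

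### 4.2 Cutoff-UCB with Unknown Distributions

**Corollary 1.** *Let the sizes be independent, with those of type $k$ drawn from an arbitrary distribution on $(0,\infty)$ with finite mean. Define $\bar B$ and $\bar W$ as $B$ and $W$, with $\bar N_k=\mathbb EN_k$ in place of $N_k$. The expected cost of Cutoff-UCB exceeds that of any policy that knows the distributions by at most*

$$O(\bar B/m+K\bar W\log^4n)+\eta .$$

*Proof.* Given the multisets, the assignment is uniform. So the competing policy has conditional expected cost at least $\mathrm{OPT}(p)$, and we may average Theorem 1. Put $\bar N=\sum_k\bar N_k$. Then

$$\mathbb E[N\sqrt{N_k}]\le\sqrt{\mathbb EN^2\,\mathbb EN_k}\le(\bar N+\sqrt{\bar N})\sqrt{\bar N_k}.$$

Summing over $k$ and integrating gives $\mathbb EB\le\bar B+\sqrt K\,\bar W$. ∎

This answers the question of [11]. In their setting, each type has $\nu$ exponential jobs with mean $\mu_k$, and

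$$\bar B\le2\nu^{3/2}\sum_{k,l}\min(\mu_k,\mu_l).$$

We thus obtain the rate $\nu^{3/2}$ with no logarithmic factor and no knowledge of the family. A policy that is promised exponential sizes can still do better on particular instances, for example when the means are far apart.

### 4.3 A Matching Lower Bound

**Theorem 2.** *Suppose each type has $n/K$ jobs. For every policy on one machine, there is an instance with sizes in $\{1,3\}$ on which its regret is at least $\sqrt K\,n^{3/2}/640$. On $m$ machines, the bound is $\sqrt K\,n^{3/2}/(640m)-6n$. Both bounds also hold for the excess cost in Corollary 1.*

On these instances, $W\le3n$ and $B\le3\sqrt K\,n^{3/2}$. The minimax regret for sizes in $(0,3]$ is therefore $\Theta(\sqrt K\,n^{3/2}/m)$ once $n/K\ge m^2L^8$. On one machine, the two bounds are always within a factor $O(\log^4n)$.

## 5 Conclusion

We showed that the best preemptive schedule can be learned from censored observations at the minimax rate, with no distributional assumption. The guarantee holds even against a policy that knows the multisets of sizes. We did not optimize the constants or the logarithms in the lower-order term. Jobs that arrive over time remain an open direction.

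## Broader Impact

This work is theoretical. Policies that minimize total completion time postpone jobs that appear long, so a deployment may need separate limits on individual waiting times.

# Appendix

## A Proof of Theorem 1

We prove Lemmas 1 and 2, then two concentration facts that they use, and finally the theorem. Unless we sum over types, we fix a type $k$ and write $v=v_k$. Note that $L\ge8$ and $1\le\lambda_s\le L$.

Let $P$ be the uniform distribution on the sizes of the type, and let $\hat P_s$ be the uniform distribution on $X_1,\dots,X_s$. Let $\mathcal E$ be the event that, for all types, all $s\le n_k$ and all intervals $J$,

$$\hat P_s(J)\le2P(J)+L/s,\qquad P(J)\le2\hat P_s(J)+L/s .$$

For integers $0\le d\le\log_2n$, define the *scale*

$$I_d=\{y\ge0:2^{-d-1}<S(y)\le2^{-d}\}.$$

There are at most $L/4$ scales, and each nonempty one is a left-closed interval. Outside the scales, $S$ and all $\hat S_s$ vanish. Define

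$$\xi_{s,d}=\max_{s\le h\le n_k}\left(\sup_{y:S(y)\le2^{-d}}|\hat S_h(y)-S(y)|-3\sqrt{\frac{2^{1-d}\lambda_s}{s}}-\frac{6\lambda_s}{s}\right)^{+},$$

$$\Xi_s(y)=\sum_{d:\,2^{-d}\le4S(y)}\xi_{s,d}.$$

The function $\Xi_s$ is nonincreasing. The following facts are proved in Section A.3.

**Fact 1.** $\Pr(\mathcal E^c)\le n^{-2}$.

**Fact 2.** $\mathbb E\,\Xi_s(y)\lesssim\frac{s}{n_k}\left(\sqrt{S(y)/s}+L/s\right)$.

### A.1 Proof of Lemma 1

The functions $c_\rho$, $\hat c_{s,\rho}$ and $\hat c_{s,\rho}+\rho\beta_s$ are right-continuous and are nondecreasing between consecutive sizes. Hence all minima below are attained.

Call $x$ a *$\rho$-record* if $c_\rho(x)\le c_\rho(a)$ for all $a\le x$, that is,

$$\int_a^xS\le\rho\,(S(a)-S(x))\quad\text{for all }a\le x.\tag{3}$$

A $\rho$-record is also a record at every higher level.

**Lemma 3.** *If $x$ is a $\rho$-record, each scale meets $[0,x]$ in length at most $2\rho$. The smallest minimizer $x^*$ of $c_\rho$ satisfies $x^*\le L\rho/2$ and $S(x^*)\le2S(\rho/2)$. The same holds with $\hat S_s$ in place of $S$.*

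*Proof.* Apply (3) at the left endpoint of $I_d$. It gives $2^{-d-1}|I_d\cap[0,x]|\le\rho2^{-d}$, which is the first claim.

The point $x^*$ is a record, and the scales cover $[0,x^*)$. So $x^*\le2\rho\cdot L/4$.

Finally, $c_\rho(x^*)\le c_\rho(x^*+\rho/2)$ implies $\rho S(x^*)\le\frac\rho2S(x^*)+\rho S(\rho/2)$. The argument applies to any multiset of at most $n$ sizes, and hence to $\hat S_s$. ∎

Now fix $r$, and let $a_0$ be the smallest minimizer of $c_{r/8}$. By Lemma 3,

$$a_0\le Lr/16,\qquad S(a_0)\le2S(r/16).\tag{4}$$

We abbreviate $\Xi_s=\Xi_s(r/16)$ and put

$$\Delta_s=\sqrt{\frac{S(r/16)\lambda_s}{s}}+\frac{L^3}{s}+\Xi_s,$$

$$D_{h,\rho}(a,x)=[\hat c_{h,\rho}(x)-\hat c_{h,\rho}(a)]-[c_\rho(x)-c_\rho(a)].$$

**Lemma 4.** *On $\mathcal E$, the following hold for all $\rho\in[r/2,r]$ and $s\le n_k$.*

*(a) For $a\le a_0$, we have $\hat c_{s,\rho}(a_0)\le\hat c_{s,\rho}(a)+\rho L^2/s$. In particular, $a_0$ is $(s,\rho)$-plausible.*

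*(b) If $a_0\le a\le x$ and $x$ is a $\rho$-record, then $|D_{s,\rho}(a,x)|\le\rho\,(\beta_s(a)-L^2/s+4\Xi_s)$.*

*(c) If $a_0\le a\le x\le L\rho$ and $x$ is $(s,\rho)$-plausible, then $|D_{h,\rho}(a,x)|\lesssim r\Delta_s$ for all $s\le h\le n_k$.*

*Proof.* (a) By $\mathcal E$, (3) at level $r/8$, and (4),

$$\int_a^{a_0}\hat S_s\le\frac r4\big(S(a)-S(a_0)\big)+\frac{rL^2}{16s}\le\frac r2\big(\hat S_s(a)-\hat S_s(a_0)\big)+\frac{rL}{4s}+\frac{rL^2}{16s}.$$

The right side is at most $\rho(\hat S_s(a)-\hat S_s(a_0)+L^2/s)$.

(b) For $h\ge s$, we have $|\hat S_h-S|\le\omega_d$ on $I_d$, where

$$\omega_d=3\sqrt{2^{1-d}\lambda_s/s}+6\lambda_s/s+\xi_{s,d}.$$

Every scale that meets $[a,\infty)$ has $2^{-d}<2S(a)\le4S(r/16)$. Let $\Omega$ be the sum of $\omega_d$ over these scales. Summing the geometric series gives

$$\Omega\le21\left(\sqrt{S(a)\lambda_s/s}+L^2/s\right)+\Xi_s.\tag{5}$$

Bounding each of the two endpoint terms of $D$ by $\rho\Omega$, we get

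$$|D_{h,\rho}(a,x)|\le\int_a^x|\hat S_h-S|+2\rho\Omega.\tag{6}$$

For a record $x$, Lemma 3 bounds the integral by $2\rho\Omega$, so $|D_{s,\rho}(a,x)|\le4\rho\Omega$. On $\mathcal E$, we have $\sqrt{S(a)\lambda_s/s}\le\sqrt{2\hat S_s(a)\lambda_s/s}+L/s$. Substituting this into (5) proves the claim, since $2\cdot84+1\le200$.

(c) Consider a scale with $2^{-d}\ge L^2/s$. On this scale, $\mathcal E$ gives $2^{-d}/8\le\hat S_s\le3\cdot2^{-d}$, and so $\beta_s\lesssim2^{-d}$. Applying (1) at its left endpoint shows that it meets $[0,x]$ in length $O(\rho)$. These scales contribute $O(\rho\Omega)$ to the integral in (6).

On the other scales, $\mathcal E$ gives $|\hat S_h-S|\le3L^2/s$. Their total length within $[0,x]$ is at most $L\rho$, so they contribute at most $3\rho L^3/s$. Finally, $\Omega\lesssim\Delta_s$ by (4) and (5). ∎

By (4) and Lemma 4(a), on $\mathcal E$ every cutoff at a level $\rho\in[r/2,r]$ is at least $a_0$. Let $\mathcal D$ be the set of powers of two $1,2,4,\dots$ that are smaller than $n_k$.

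**Lemma 5.** *On $\mathcal E$, for $\rho\in[r/2,r]$, $b\ge1$ and $s=2^{b-1}$,*

$$c_\rho(x_b(\rho))-v(\rho)\lesssim r\Big(\Delta_s+\sum_{s'\in\mathcal D}\Xi_{s'}\Big).$$

*Proof.* Write $x_b=x_b(\rho)$ and $\hat c=\hat c_{s,\rho}$. Let $y_b$ minimize $c_\rho$ on $[a_0,x_b]$. Since $a_0$ is a $\rho$-record, $y_b$ also minimizes $c_\rho$ on $[0,x_b]$, so it is a $\rho$-record too. By Lemma 3, $c_\rho(y_0)=v(\rho)$. We claim that

$$c_\rho(y_b)\le c_\rho(y_{b-1})+4\rho\,\Xi_s.\tag{7}$$

Put $y=y_{b-1}$. If $y$ is $(s,\rho)$-plausible, then $y\le x_b$ and (7) holds.

Otherwise, let $a$ minimize $\hat c+\rho\beta_s$ on $[0,y]$. Then $\hat c(y)>\hat c(a)+\rho\beta_s(a)$, and $a$ is plausible by its minimality. Hence $a'=\max(a,a_0)$ is plausible and lies in $[a_0,y]$, so $a'\le x_b$. Since $\beta_s$ is nonincreasing, Lemma 4(a) gives

$$\hat c(y)>\hat c(a')+\rho\beta_s(a')-\rho L^2/s .$$

By Lemma 4(b),

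$$c_\rho(a')-c_\rho(y)=\hat c(a')-\hat c(y)+D_{s,\rho}(a',y)\le4\rho\,\Xi_s ,$$

which proves (7).

Finally, $x_b$ is plausible. By Lemma 4(c), $\mathcal E$ and (4),

$$c_\rho(x_b)-c_\rho(y_b)\le\rho\beta_s(y_b)+|D_{s,\rho}(y_b,x_b)|\lesssim r\Delta_s .$$

Adding (7) for batches $1,\dots,b$ completes the proof. ∎

*Proof of Lemma 1.* At the end of level $r$, every unfinished job of the type has size greater than $a_0$. Part (a) follows from (4).

For (b), fix a time $t$ in level $r$, and let $r'=r/(1+1/n)\ge r/2$ be the previous level. For job $i$ in batch $b$, let $w_i=x_b(r)$ if the current level has reached position $i$, and $w_i=x_b(r')$ otherwise. Since $\sum_i\ell_r(X_i,a_0)=n_kc_r(a_0)$,

$$\sum_i\ell_r(X_i,w_i)-n_kv(r)=\sum_i\big[\ell_r(X_i,w_i)-\ell_r(X_i,a_0)+c_r(a_0)-v(r)\big].\tag{8}$$

The term $i=1$ is $O(Lr)$. A batch with $s=2^{b-1}$ splits into at most two index intervals $(h,h']$, with $s\le h<h'\le2s$, on each of which $w_i$ is a constant $w$. Such an interval contributes

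$$(h'-h)\big(c_r(w)-v(r)\big)+h'D_{h',r}(a_0,w)-hD_{h,r}(a_0,w).$$

The point $w$ is $(s,r)$-plausible, so the last two terms are $O(sr\Delta_s)$ by Lemma 4(c). Lemma 5 bounds the first term. For an old cutoff, we apply it with $\rho=r'$ and use $c_r(w)-v(r)\le c_{r'}(w)-v(r')+r/n$.

We have $\sum_{s\in\mathcal D}\sqrt{s\lambda_s}\lesssim\sqrt{n_k}$, and there are at most $L$ batches. So (8) is at most $O(rf_k(r/16))$, where

$$f_k(y)=\sqrt{N_k(y)}+L^4+n_k\sum_{s\in\mathcal D}\Xi_s(y).$$

This function is nonincreasing, and Fact 2 gives $\mathbb Ef_k(y)\lesssim\sqrt{N_k(y)}+L^4$.

Job $i$ has received service at most $\min(X_i,w_i)$. If it is unfinished, then either $X_i>w_i$ or it is one of at most $m$ jobs in service. Summing over types,

$$(\text{work done by time }t)+rQ(t)\le V(r)+O\Big(r\sum_kf_k(r/16)\Big)+mr .$$

It remains to count idle time. In a pass, a machine idles only after the last job of the pass has started. It therefore idles for at most the increase in that batch's cutoff. These increases telescope over the levels. By (2), the total idle time of all machines is at most $mKL^2r$. Part (b) follows with $F=\sum_kf_k+mKL^4$. ∎

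### A.2 Proof of Lemma 2

Let $\hat v_s(r)=\min_x\hat c_{s,r}(x)$. This is the optimal loss for a uniformly random set of $s$ jobs of the type.

**Lemma 6.** *For every policy $\pi$, every $j$ and every $r>0$,*

$$m\,\mathbb E\,C^\pi_{(j)}+r(n-j)\ge\sum_{k}\sum_{s=1}^{n_k}\mathbb E\,\hat v_s(r),$$

*where the inner sum refers to type $k$.*

*Proof.* **Tests.** List the sizes of a type as $p_1\le\dots\le p_{n_k}$, and put $p_0=0$. The random assignment gives the jobs a uniform permutation of the ranks $1,\dots,n_k$. A job takes *test $l$* when it has failed tests $1,\dots,l-1$ and its attained service reaches $p_l$. The test succeeds if the job has rank $l$.

List the tests of all types in time order, breaking ties by job and then by $l$. Given the seed, past outcomes determine the next test.

For the fixed type, let $t_l$ be the number of tests $l$ up to and including the $j$-th success in the whole list. Let $q_k$ be the number of its jobs with no success by then, and put

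$$Y=\sum_l(p_l-p_{l-1})\,t_l+rq_k .$$

The first term is at most the work done on this type by time $C^\pi_{(j)}$, and $\sum_kq_k=n-j$. It thus suffices to prove $\mathbb EY\ge\sum_s\mathbb E\hat v_s(r)$. We fix the seed and the ranks of all other types.

**The virtual sequence.** In the complete run, exactly $n_k-l+1$ jobs take test $l$. Let $H_l\in\{1,\dots,n_k-l+1\}$ be the position of the successful one among them.

The vector $H$ lets us replay the run, so it determines the assignment. There are $n_k!$ assignments and $n_k!$ possible vectors. Hence the correspondence is a bijection, and $H$ is uniform.

Applying the same bijection to the policy that runs jobs to completion in index order, we find a unique permutation $\tau$ with

$$H_l=\#\{i\le\tau^{-1}(l):\tau(i)\ge l\}\quad\text{for all }l .$$

This permutation is uniform. We regard $\tau(i)$ as the rank of virtual job $i$. Define

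$$e_{i,l}=\#\{i'<i:\tau(i')\ge l\},\qquad A_{i,l}=\{\tau(i)\ge l,\ t_l>e_{i,l}\}.$$

Over the indices $i$ with $\tau(i)\ge l$, the number $e_{i,l}$ takes each of the values $0,\dots,n_k-l$ once. So $\sum_i\mathbf 1_{A_{i,l}}=t_l$. For $l=\tau(i)$, the event $A_{i,l}$ says that $H_l\le t_l$. Therefore $Y=\sum_iY_i$, where

$$Y_i=\sum_l(p_l-p_{l-1})\mathbf 1_{A_{i,l}}+r\big(1-\mathbf 1_{A_{i,\tau(i)}}\big).$$

**One virtual job.** Fix $i$ and condition on $\tau(1),\dots,\tau(i-1)$. Let $R$ be the set of remaining ranks, and drop the index $i$ from $e_{i,l}$ and $A_{i,l}$.

For $l\notin R$, the value $H_l\le e_l$ is fixed. For $l\in R$, we have $H_l=e_l+U_l$ with $U_l\ge1$. The $U_l$ are independent, by the bijection above applied to the remaining virtual jobs. Moreover,

$$\tau(i)=\min\{l\in R:U_l=1\}.$$

In both cases, the outcomes of the first $e_l$ tests $l$ are fixed by the conditioning.

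Suppose that at some point of the run, at most $e_l$ tests $l$ have been taken. Then at most $e_l-\mathbf 1\{l\notin R\}=e_{l+1}$ of them have failed, so at most $e_{l+1}$ tests $l+1$ have been taken. By induction, at most $e_{l'}$ tests $l'$ have been taken for every $l'\ge l$. This has two consequences.

- We have $A_{l+1}\subseteq A_l$.
- Until test $l$ is taken for the $(e_l+1)$-th time, the run depends only on $(U_{l'})_{l'<l}$. These variables therefore determine whether $t_l>e_l$, and hence they determine $A_l$.

On the event $\{\tau(i)\ge l\}$, the value of $\tau(i)$ is a function of $(U_{l'})_{l'\ge l}$. Thus, given $\tau(i)\ge l$, the event $A_l$ is independent of $\tau(i)$.

Put $\theta_l=\Pr(A_l\mid\tau(i)\ge l)$ for $l\le\max R$, and $\theta_l=0$ beyond. For $l<\max R$,

$$\theta_{l+1}\le\Pr(A_l\mid\tau(i)\ge l+1)=\theta_l .$$

So there is an integer variable $M\ge0$, independent of $\tau(i)$, with $\Pr(M\ge l)=\theta_l$. We obtain

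$$\mathbb EY_i=\mathbb E\big[p_{\min(\tau(i),M)}+r\mathbf 1\{\tau(i)>M\}\big]\ge\mathbb E\,\ell_r(p_{\tau(i)},p_M)\ge\min_x\frac1{|R|}\sum_{l\in R}\ell_r(p_l,x).$$

The set $R$ is a uniform subset of size $n_k-i+1$. Removing the conditioning and summing over $i$ proves the lemma. ∎

*Proof of Lemma 2.* Take $a_0$ and $\Delta_s$ from Section A.1, and let $\hat x$ be the smallest minimizer of $\hat c_{s,r}$. It is $(s,r)$-plausible, and $\hat x\le Lr$ by Lemma 3. On $\mathcal E$,

$$\hat v_s(r)-\hat c_{s,r}(a_0)\ge v(r)-c_r(a_0)-O(r\Delta_s).$$

If $\hat x\ge a_0$, this follows from Lemma 4(c). If $\hat x<a_0$, it follows from Lemma 4(a) and $v(r)\le c_r(a_0)$.

Outside $\mathcal E$, the left side is at least $-2Lr$. Since $\mathbb E\hat c_{s,r}(a_0)=c_r(a_0)$, Facts 1 and 2 give

$$\mathbb E\hat v_s(r)\ge v(r)-O\!\left(r\sqrt{S(r/16)\lambda_s/s}+rL^3/s\right).$$

We have $\sum_{s\le n_k}\sqrt{\lambda_s/s}\lesssim\sqrt{n_k}$ and $\sum_{s\le n_k}1/s\le L$. Summing over $s$ and $k$ and applying Lemma 6 completes the proof. ∎

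### A.3 Other Lemmas and Facts

We use two standard results.

- **Hoeffding's comparison** [7; 18, Appendix A.1]. Consider the sum of $s$ draws from a finite population of vectors. The expectation of a convex function of this sum is no larger without replacement than with replacement.
- **The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality** [10]. With probability at least $1-2e^{-\theta}$, the empirical distribution function of $h$ i.i.d. draws is uniformly within $\sqrt{\theta/(2h)}$ of the true one.

*Proof of Fact 1.* Let $Z=s\hat P_s(J)$ and $\mu=sP(J)$. The comparison gives $\mathbb Ee^{\pm Z}\le\exp(\mu(e^{\pm1}-1))$. By Markov's inequality,

$$\Pr(Z>2\mu+L)\le e^{-L},\qquad\Pr(\mu>2Z+L)\le e^{-L/2}.$$

There are $n$ pairs $(k,s)$. For each, intervals select at most $n^2$ distinct nonempty sets of sizes. So $\Pr(\mathcal E^c)\le2n^3e^{-L/2}\le n^{-2}$. ∎

*Proof of Fact 2.* Fix $u=2^{-d}$, and define

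$$\|f\|=\sup_{y:S(y)\le u}|f(y)|,\qquad g(\theta)=3\left(\sqrt{u\theta/s}+\theta/s\right).$$

First sample with replacement. Represent $\mathbf 1\{X_i>y\}$ as $\mathbf 1\{\zeta_i\le S(y)\}$, with independent $\zeta_i$ uniform on $[0,1]$. Let $Z$ count the $\zeta_i$ that are at most $u$.

By Bernstein's inequality, $|Z-su|\le\sqrt{2su\theta}+\theta$ with probability at least $1-2e^{-\theta}$. In that case $Z\le2(su+\theta)$. Conditionally on $Z$, apply DKW to these $Z$ points. With probability at least $1-4e^{-\theta}$,

$$s\|\hat S_s-S\|\le|Z-su|+\sqrt{Z\theta/2}\le s\,g(\theta).$$

Let $G_h=(\|\hat S_h-S\|-g(2\lambda_s))^+$. Since $g$ is subadditive, $\Pr(G_s>g(\theta))\le4e^{-2\lambda_s-\theta}$. Integrating this tail gives

$$\mathbb EG_s^2\lesssim(s/n_k)^2\,(u/s+1/s^2).$$

The quantity $G_s^2$ is convex in $\hat S_s$, so this bound also holds without replacement.

Without replacement, $\hat S_{n_k},\hat S_{n_k-1},\dots,\hat S_s$ is a martingale. So $G_{n_k},\dots,G_s$ is a nonnegative submartingale, and Doob's $L^2$ inequality gives

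$$\mathbb E\,\xi_{s,d}=\mathbb E\max_{h\ge s}G_h\lesssim\frac s{n_k}\left(\sqrt{2^{-d}/s}+\frac1s\right).$$

Summing over the scales with $2^{-d}\le4S(y)$ proves the fact. ∎

### A.4 Main Proof of Theorem 1

Fix $j$, and put $q=n-j$ and $\Psi=\sup_{r>0}(V(r)-rq)\ge0$. By the definition of $z_j$,

$$2N(y)>q\iff y<z_j.\tag{9}$$

**The benchmark.** Let $\rho=2z_j$, and let $x_k^*$ be the smallest minimizer of $c_\rho$ for type $k$. Lemma 3 and (9) give $\sum_kN_k(x_k^*)\le2N(z_j)\le q$. Using these cutoffs at a level $r\ge\rho$ shows that $V(r)\le V(\rho)+(r-\rho)q$. So the supremum defining $\Psi$ may be restricted to $r\le2z_j$.

For such $r$, monotonicity of $\phi$ gives $r\phi(r/16)\le16\int_0^{z_j}\phi$. By Lemma 2,

$$m\,\mathbb EC^\pi_{(j)}\ge\Psi-O\Big(\int_0^{z_j}\phi\Big).\tag{10}$$

**Cutoff-UCB.** Let $r$ be the level in which the $j$-th completion occurs. Some machine is always busy, so (2) gives $C_{(j)}\le nLr$. If $r=r_0$, this is $\eta/n$. Otherwise, more than $q$ jobs were unfinished at the end of the previous level, which is at least $r/2$. There are then two cases.

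- On $\mathcal E$, Lemma 1(a) and (9) give $r<32z_j$. Letting $t$ increase to $C_{(j)}$ in Lemma 1(b), we get
$$mC_{(j)}\le V(r)-rq+O(rF(r/16))\le\Psi+O\Big(\int_0^{z_j}F\Big).$$
- Outside $\mathcal E$, (2) gives $N(r/(2n))>q$, so $r<2nz_j$ and $C_{(j)}\le2n^2Lz_j$. By Fact 1, this case contributes at most $2Lz_j$ to the expectation.

Since $\mathbb EF\lesssim\phi$ and $\phi\ge mL$,

$$m\,\mathbb EC_{(j)}\le\Psi+O\Big(\int_0^{z_j}\phi\Big)+\frac{m\eta}n .$$

Together with (10), this proves the first claim.

**The total regret.** By (9), for each $y$ there are at most $2N(y)$ indices $j$ with $y<z_j$. Hence

$$\frac1m\sum_j\int_0^{z_j}\phi\le\frac2m\int_0^\infty N\phi=\frac{2B}m+2KL^4W .$$

Summing the first claim over $j$ and taking the infimum over $\pi$ proves the second claim. ∎

## B Proof of Theorem 2

Let $\nu=n/K$ and $\epsilon=1/(10\sqrt\nu)$. Give each type an independent uniform sign $\sigma_k$. Given the signs, the sizes are independent. A job of type $k$ has size $1$ with probability $\frac12+\sigma_k\epsilon$, and size $3$ otherwise.

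**Pairs of jobs.** First let $m=1$. Let $T_{ij}$ be the total service given to jobs $i$ and $j$ until the first of them finishes. The standard pairwise decomposition [13] gives

$$\sum_iC_{(i)}\ge\sum_iX_i+\sum_{i<j}T_{ij},$$

with equality if the machine always works at full rate.

Fix a pair, the seed, and all other sizes. Until one job of the pair finishes, the schedule is the one obtained when both have size $3$. In that schedule, call $i$ the job that first reaches service $1$, breaking a tie arbitrarily. Let $\frac12+a$ and $\frac12+b$ be the probabilities that $i$ and $j$ have size $1$. There are two cases.

- The policy *commits* if $i$ reaches service $3$ before $j$ reaches service $1$. Then $T_{ij}\ge X_i$, which has mean $2-2a$.
- Otherwise the policy *probes*. Then $T_{ij}\ge1+\mathbf 1\{X_i=3\}X_j$, which has mean $2-2a-b+2ab$.

**A policy that knows the signs.** This policy has three phases. It first gives one unit of service to each job of a positive type. It then finishes those jobs one at a time. Finally, it runs the jobs of the negative types to completion one at a time.

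Its mean value of $T_{ij}$ is $2-3\epsilon+2\epsilon^2$ for two positive jobs, $2-2\epsilon$ for a mixed pair, and $2+2\epsilon$ for two negative jobs. In each case this is the smallest of the bounds above, over both cases and both choices of $i$. So every pair contributes a nonnegative expected excess under every sign vector.

Moreover, committing on a positive pair costs at least $\epsilon/2$ extra, and so does probing on a negative pair.

**Testing the signs.** For a fixed pair, the patterns "both positive" and "both negative" each have probability at least $1/4$. The choice between committing and probing depends only on the seed and the other sizes.

Given the signs of the other types, the laws of these sizes under the two patterns differ in at most $2\nu$ independent coordinates. Each coordinate has Kullback–Leibler divergence at most $4\epsilon^2/(\frac14-\epsilon^2)\le17\epsilon^2$. By Pinsker's inequality, the total variation distance is less than $1/2$. The two error probabilities therefore sum to at least $1/2$.

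Each pair thus contributes at least $\frac14\cdot\frac12\cdot\frac\epsilon2$, and the expected excess cost is at least

$$\binom n2\frac\epsilon{16}\ge\frac{\sqrt K\,n^{3/2}}{640}.$$

**Several machines.** Any policy on $m$ machines can be simulated on one machine, with all completion times multiplied by $m$. Conversely, run each phase of the sign-aware policy as a pass on $m$ machines. The pieces in the three phases have lengths at most $1$, $2$ and $3$. So each job finishes by $1/m$ times its single-machine completion time, plus $6$. The expected excess is therefore at least $\sqrt K\,n^{3/2}/(640m)-6n$.

Some sign vector attains the average, which proves the claim for the setting of Corollary 1. Given that sign vector and the multisets $p$, the sign-aware policy has expected cost at least $\mathrm{OPT}(p)$. Hence some instance $p$ attains the same bound on the regret. ∎
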